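# The exact range of validity of high-dimensional generalization dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Advani and Saxe expressed the generalization error of a linear network trained by gradient descent as an integral against the Marchenko–Pastur distribution. We determine exactly when this prediction is correct. We allow any number of independent input components, with arbitrary variances and no moments beyond the second. With $P$ training examples and bounded signal-to-noise ratio, the predicted learning curve has vanishing relative error, simultaneously at all times up to a horizon $T\le\infty$, if and only if the error it predicts at time $T$ is $o(P)$ times the noise variance. For $N$ white inputs with $N$ proportional to $P$, the condition is $|P-N|+N/\sqrt T\to\infty$. The formula therefore describes all of the overtraining peak except a window of bounded width in $P-N$, and inside that window it holds exactly for times $o(N^2)$.

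## 1. Introduction

A network trained for long enough on noisy examples eventually fits the noise. Building on LeCun, Kanter, and Solla (1991) and Krogh and Hertz (1992), Advani and Saxe (2017) described this process for a linear student with white Gaussian inputs. Their formula predicts that overtraining is worst when the numbers of examples and weights agree, and that an eigengap protects larger networks. However, the formula comes from taking the network size to infinity at a fixed time, while these predictions concern late times and very small eigenvalues. For how long can the formula be trusted? Does the answer change when the inputs are heavy tailed or badly conditioned?

In this paper we answer both questions with one necessary and sufficient condition, stated in Section 2. Several sufficient conditions are known. Ali, Kolter, and Tibshirani (2019) proved convergence at each fixed time when $P/N$ converges. They need finite variance for white inputs, and twelve moments for the test error with a general covariance. Bodin and Macris (2022) solved a general Gaussian model in the proportional limit. Hastie et al. (2022) and Cheng and Montanari (2024) treated ridge regression and the endpoint of training.

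The closest result is that of Cheng (2026), who obtains dimension-free approximations for gradient flow and other spectral filters. That work gives rates and permits a fixed teacher. It assumes sub-Gaussian or convex concentration, and works at the scale of the bulk of the spectrum under a spectral stability condition. We keep the random teacher of Advani and Saxe and take the input components independent. We then remove the concentration and stability assumptions, cover all times at once, and prove that the resulting range cannot be enlarged.

In Section 3 we count the slowly learned modes, down to the scale where only a diverging number of them remain. For white inputs, related local laws were proved under stronger moment assumptions by Cacciapuoti, Maltsev, and Schlein (2013) and Kafetzopoulos and Maltsev (2022). Under second moments, bounds on small singular values up to constant factors appear in Livshyts (2021) and Polavarapu and Fernandez (2026). Here we need the leading constant, for arbitrary variances.

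Next, in Section 4 we establish the eigengap of overcomplete networks, using the barrier method of Batson, Spielman, and Srivastava (2012) as randomized by Srivastava and Vershynin (2013). Section 5 combines these results to prove sufficiency, and Section 6 proves necessity. The longer estimates are in the appendices.

## 2. Generalization dynamics with general inputs

All limits are taken as $P\to\infty$. The input dimension $N$, the variances $a_1,\dots,a_N>0$ and the other parameters may depend on $P$. The inputs form an $N\times P$ matrix with entries $X_{j\nu}=\sqrt{a_j}\,z_{j\nu}$. The $z_{j\nu}$ are independent, and for a fixed function $\omega\le1$,

$$\mathbb E z_{j\nu}=0,\qquad \mathbb E z_{j\nu}^2=1,\qquad \mathbb E\big[z_{j\nu}^2\,1\{|z_{j\nu}|>L\}\big]\le\omega(L),\qquad \lim_{L\to\infty}\omega(L)=0. \tag{1}$$

For standardized entries drawn from one fixed law, the last conditions hold automatically. Write $\Sigma=\operatorname{diag}(a_j)$. Rotating the inputs does not change the error below, so Gaussian inputs with any covariance are included. Positive constants $c,C$ depend only on $\omega$.

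The teacher produces $y=\bar wX+\epsilon$, and the student follows $\dot w=yX^T-wXX^T$. The vectors $\bar w$, $w(0)$ and $\epsilon$ are centered and independent of each other and of $X$. Their covariances are $\sigma_w^2I$, $(\sigma_w^0)^2I$ and $\sigma_\epsilon^2I$, with $\sigma_\epsilon>0$. Put $\sigma^2=\sigma_w^2+(\sigma_w^0)^2$. Averaging over these three vectors with $X$ fixed, the generalization error is

$$E_g(t)=\sigma_\epsilon^2+\big\langle (w(t)-\bar w)\Sigma(w(t)-\bar w)^T\big\rangle .$$

Let $XX^T$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$, and set $\mu=\sum_i(v_i^T\Sigma v_i)\delta_{\lambda_i}$. Solving the dynamics mode by mode gives

$$E_g(t)=\sigma^2B_\mu(t)+\sigma_\epsilon^2\big(1+V_\mu(t)\big),\qquad B_\mu(t)=\int e^{-2\lambda t}d\mu,\qquad V_\mu(t)=\int\frac{(1-e^{-\lambda t})^2}{\lambda}d\mu. \tag{2}$$

The last integrand is zero at $\lambda=0$, and values at $t=\infty$ are limits. We also write $m_\mu(\gamma)=\int(\lambda+\gamma)^{-1}d\mu$.

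### 2.1 The predicted learning curve

The function

$$\Psi(\kappa)=\kappa\Big(P-\sum_j\frac{a_j}{a_j+\kappa}\Big)$$

is strictly convex on $[0,\infty)$, vanishes at zero and tends to infinity. For $\gamma>0$, let $\kappa=\kappa(\gamma)$ be the positive solution of $\Psi(\kappa)=\gamma$. With $\phi_j=a_j/(a_j+\kappa)$, define

$$u(\gamma)=\frac\gamma\kappa=P-\sum_j\phi_j,\qquad k(\gamma)=\Psi'(\kappa)=P-\sum_j\phi_j^2=u+\sum_j\phi_j(1-\phi_j). \tag{3}$$

The functions $\kappa,u,k$ are continuous and increasing, and $u,k\to P$ as $\gamma\to\infty$. We define them at $\gamma=0$ by continuity.

By Marchenko and Pastur (1967), $1/(P\kappa(\gamma))=\int(\lambda+\gamma)^{-1}dF$ for a probability measure $F$ on $[0,\infty)$. If $f$ is such a transform, then $1/(\gamma f(\gamma))$ is a constant plus the transform of a positive measure on $[0,\infty)$ (Schilling, Song, and Vondraček, 2012, Chapters 6–7). Hence there is a measure $\rho$ with

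$$1+m_\rho(\gamma)=\frac{P\kappa(\gamma)}{\gamma}=\frac P{u(\gamma)}. \tag{4}$$

Letting $\gamma\to\infty$ shows that $\rho$, like $\mu$, has mass $\operatorname{tr}\Sigma$. The predicted learning curve is

$$\bar E_g(t)=\sigma^2B_\rho(t)+\sigma_\epsilon^2\big(1+V_\rho(t)\big). \tag{5}$$

For $a_j=1/N$, the measure $\rho$ is the Marchenko–Pastur distribution and (5) is equation (15) of Advani and Saxe.

Multiplying (4) by $\gamma$ and differentiating gives $1+\int\lambda(\lambda+\gamma)^{-2}d\rho=P/k(\gamma)$. As in Ali, Kolter, and Tibshirani (2019), we compare time $t$ with $\gamma=1/t$. Since $\frac x{1+x}\le1-e^{-x}\le\frac{2x}{1+x}$,

$$\frac P{k(1/t)}\le1+V_\rho(t)\le\frac{4P}{k(1/t)}. \tag{6}$$

### 2.2 Accuracy of the prediction at all times

**Theorem 1.** *Assume (1), and suppose that $\sigma^2\operatorname{tr}\Sigma/\sigma_\epsilon^2$ is bounded. For any horizons $T=T_P\in(0,\infty]$, the following are equivalent.*

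*(i) $\sup_{0\le t\le T}\big|E_g(t)/\bar E_g(t)-1\big|\to0$ in probability.*

*(ii) $\bar E_g(T)/\sigma_\epsilon^2=o(P)$.*

*(iii) $k(1/T)\to\infty$.*

*Moreover, (iii) implies that, in probability,*

$$\sup_{t\le T}\frac{|V_\mu(t)-V_\rho(t)|}{1+V_\rho(t)}\to0,\qquad \sup_{t\le T}\frac{|B_\mu(t)-B_\rho(t)|}{\operatorname{tr}\Sigma}\to0. \tag{7}$$

The predicted curve thus determines its own range of validity. The equivalence of (ii) and (iii) follows from (6) and $B_\rho\le\operatorname{tr}\Sigma$, and (7) implies (i). It remains to prove that (iii) implies (7), and that (i) implies (iii). We first describe three consequences.

### 2.3 Impact of the input spectrum

**For white inputs, the formula fails only at the tip of the peak.** Let $a_j=1/N$, with $\alpha=P/N$ in a compact subset of $(0,\infty)$. Put $\theta=N/T$. All the $\phi_j$ equal $\phi=u/(u+\theta)$, and solving $u+N\phi=P$ gives

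$$k(1/T)=\phi\sqrt{(P-N)^2+2\theta(P+N)+\theta^2}.$$

For $T\ge1$ we have $P\le2N\phi/(1-\phi)$, so $\phi\ge\alpha/(2+\alpha)$. Thus (iii) is equivalent to

$$|P-N|+N/\sqrt T\to\infty .$$

**For decaying spectra, the threshold is exponential decay.** Let $N\ge2P$ and $a_1\ge a_2\ge\cdots$. At $\gamma=0$ we have $\sum_{j>P}\phi_j=\sum_{j\le P}(1-\phi_j)$. Considering the cases $\phi_P\ge\frac12$ and $\phi_P<\frac12$ gives $k(0)\ge r\,a_{P+r}/(4a_{P-r})$ for $r<P$. So the formula holds on all of $[0,\infty]$ for power laws, and for $a_j\propto e^{-j^\beta}$ with $0<\beta<1$. For $\beta\ge1$, the quantity $k(0)\le\sum_j\min(a_j/\kappa,\kappa/a_j)$ is bounded, and (i) fails for $T=\infty$.

**The optimal early stopping error is always predicted correctly.** For every spectrum, $\inf_tE_g/\inf_t\bar E_g\to1$ in probability. If $k(0)\ge\sqrt P$, apply the theorem with $T=\infty$. Otherwise choose $T$ with $k(1/T)=\sqrt P$. By (6), (7) and the monotonicity of $V$, both errors exceed $\sigma_\epsilon^2\sqrt P/2$ after time $T$ with probability tending to one. Those times do not affect either infimum.

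## 3. Counting the slowly learned modes

Let $z_j\in\mathbb R^P$ be the $j$th row of $Z=(z_{j\nu})$, and let $K=X^TX=\sum_ja_jz_jz_j^T$. Define

$$R=\gamma(K+\gamma)^{-1},\qquad n=\operatorname{tr}R .$$

The number $n$ is a smoothed count of the modes not yet learned at time $1/\gamma$. It is close to $u$ as soon as $u$ is large.

**Proposition 2.** *Suppose $\gamma_0>0$ and $u_0=u(\gamma_0)\to\infty$. Then the suprema over $\gamma\ge\gamma_0$ of*

$$\Big|\frac nu-1\Big|,\qquad \frac uP\,|m_\mu-m_\rho|,\qquad \frac{\gamma}{\operatorname{tr}\Sigma}\,|m_\mu-m_\rho|$$

*tend to zero in probability.*

We derive the basic identities and the lower bound on $n$ here, and finish the proof in Appendix B.

With $b_j=a_j/\gamma$ we have $R=(I+\sum_jb_jz_jz_j^T)^{-1}$. This makes sense for any *profile* $b=(b_j)$ of nonnegative numbers. Writing $\phi(x)=x/(1+x)$, the number $u$ of a profile solves $u+\sum_j\phi(b_ju)=P$, and $\phi_j=\phi(b_ju)$. Put $p_j=\phi_j(1-\phi_j)$, so that $k=u+\sum_jp_j$.

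Let $R_j$ be $R$ with $b_j$ set to zero. It is independent of $z_j$. Define

$$n_j=\operatorname{tr}R_j,\qquad Q_j=z_j^TR_jz_j,\qquad D_j=\frac{1+b_ju}{1+b_jQ_j}.$$

The matrix $R_j-R$ lies between $0$ and $I$ and has rank at most one, so $n\le n_j\le n+1$. The Sherman–Morrison and Schur complement formulas give

$$n+\sum_j\phi(b_jQ_j)=P,\qquad m_\mu=\sum_j\frac{b_j}{1+b_jQ_j}.$$

Subtracting their deterministic counterparts, we obtain

$$u-n=\sum_jp_j\Big(\frac{Q_j}u-1\Big)D_j,\qquad m_\mu-m_\rho=\frac1u\sum_j\phi_j(D_j-1). \tag{8}$$

Since $(Q_j/u-1)D_j\le Q_j/u-1$, the first identity implies $uk\le un+\sum_jp_jQ_j$. Let $F(x)=\Pr(n\le x)$. By independence,

$$\mathbb E[Q_j;\,n\le x]\le\mathbb E[Q_j;\,n_j\le x+1]=\mathbb E[n_j;\,n_j\le x+1]\le(x+1)F(x+1).$$

Taking expectations on $\{n\le x\}$ therefore gives $F(x)\le\frac{x+1}uF(x+1)$. Iterating this inequality,

$$\Pr\big(n\le(1-\varepsilon)u\big)\le(1-\varepsilon/2)^{\lfloor\varepsilon u/2\rfloor},\qquad 0<\varepsilon<1. \tag{9}$$

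## 4. The eigengap in overcomplete networks

When $N>P$, we have $u(0)=0$, so Proposition 2 does not reach the latest times. An eigengap covers them. Put $\kappa_0=\kappa(0)$ and $g=\kappa_0k(0)$. Both are positive if $N>P$ and zero otherwise.

**Proposition 3.**

*(a) For positive $\gamma\ge g$, we have $k(\gamma)\le4u(\gamma)$. If $g>0$, then $k(g)\le4k(0)$.*

*(b) The measure $\rho$ has no mass in $(0,g/4)$.*

*(c) If $N>P$ and $k(0)\to\infty$, then $K\succeq cgI$ with probability tending to one.*

*Proof.* (a) The function $U(\kappa)=P-\sum_j\phi(a_j/\kappa)$ is concave and increasing, with $U(\kappa_0)\ge0$. Hence

$$k-u=\kappa U'(\kappa)\le\frac{\kappa}{\kappa-\kappa_0}\,u .$$

This suffices if $\kappa_0=0$. Otherwise $U(\kappa_0)=0$ and $\kappa_0U'(\kappa_0)=k(0)$. Writing $\kappa=r\kappa_0$, concavity gives $g\le\gamma\le r(r-1)g$. So $r\ge3/2$ and $k\le4u$. Finally, $u(g)=g/\kappa(g)\le k(0)$.

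(b) Suppose $g>0$. From $\phi(2x)-\phi(x)\ge\frac12\phi(x)(1-\phi(x))$ we get

$$U(\kappa_0/2)\le-k(0)/2, \tag{10}$$

so $\min\Psi\le-g/4$. Inverting the increasing branch of $\Psi$ continues $\kappa(\gamma)$ as a real analytic function to $\gamma>-g/4$. Stieltjes inversion in (4) gives the claim, as in Silverstein and Choi (1995).

(c) Rescale the variances so that $\kappa_0=1$. Then $g=k(0)\le P$ and $\sum_j\phi(a_j)=P$. Set aside rows $J$ with

$$g/16\le\sum_{j\in J}\phi(a_j)\le g/8,$$

and let $K'$ be the sum of $a_jz_jz_j^T$ over the other rows. By (10), the function $U$ of this reduced model is negative at $1/2$. For fixed $\delta\in(0,\frac12)$, its value of $u$ at $\gamma=\delta g$ is therefore at most $2\delta g$. Apply Proposition 2 at the point where its $u$ equals $2\delta g$. Since $n$ increases with $\gamma$, with probability tending to one,

$$\operatorname{tr}(K'+\delta g)^{-1}\le4 .$$

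Starting from $A=K'+\delta gI$, we restore the rows of $J$ one at a time, keeping $A\succ0$ and $\operatorname{tr}A^{-1}\le4$. Let $q$ be the constant of Lemma 5(b) in Appendix A. For the next row $j$, put $d_j=q\phi(a_j)/16$ and $M=(A-d_jI)^{-1}$. Since $d_j\le1/8$, we have $0\prec M\preceq2A^{-1}$, and

$$\operatorname{tr}(A-d_jI+a_jz_jz_j^T)^{-1}\le\operatorname{tr}A^{-1}+d_j\operatorname{tr}M^2-\frac{a_jz_j^TM^2z_j}{1+a_jz_j^TMz_j}.$$

By Lemma 5(b) and Markov's inequality, the two bounds $z_j^TM^2z_j\ge\frac12\operatorname{tr}M^2$ and $z_j^TMz_j\le8/q$ hold together with conditional probability at least $q$. The last fraction is then at least $d_j\operatorname{tr}M^2$. In that case replace $A$ by $A-d_jI+a_jz_jz_j^T$. Otherwise replace it by $A+a_jz_jz_j^T$.

We have $\sum_Jd_j\ge qg/256$ and $\sum_Jd_j^2\le g$. By Azuma's inequality, the shifts performed total at least $q^2g/512$ with probability tending to one. The final matrix is positive definite, so $K\succeq(q^2/512-\delta)gI$. Take $\delta=q^2/1024$. ∎

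## 5. From spectra to learning curves

The following lemma converts estimates of $m_\mu$ into estimates of the dynamics.

**Lemma 4.** *Given $a,\varepsilon\in(0,1)$, there are $x_1,\dots,x_r\ge1$ and $C'$ with the following property. Let $\mu,\rho$ be finite measures on $[0,\infty)$, let $0<t<\infty$, and let $\ell\ge1/t$. Suppose that either $\ell=1/t$, or both measures vanish on $(0,a\ell)$. Then $|V_\mu(t)-V_\rho(t)|$ and $\ell^{-1}|B_\mu(t)-B_\rho(t)|$ are at most*

$$C'\max_i|m_\mu(x_i\ell)-m_\rho(x_i\ell)|+\varepsilon\big(m_\mu(\ell)+m_\rho(\ell)\big).$$

*Proof.* The functions $x\mapsto(1+x)/(x+x')$ with $x'\ge1$ span a dense subspace of $C[0,\infty]$. Indeed, their derivatives in $x'$ at $x'=1$ give all powers of $1/(1+x)$.

Put $x=\lambda/\ell$ and $s=t\ell$, and consider

$$(1+x)e^{-2sx},\qquad (1+x)(1-e^{-sx})^2/x .$$

For $s=1$ these belong to $C[0,\infty]$. For $s\in[1,\infty]$ they form a compact subset of $C(\{0\}\cup[a,\infty])$. On the relevant domain, each is therefore within $\varepsilon$ of a combination of finitely many fixed functions $(1+x)/(x+x_i)$, with uniformly bounded coefficients. Divide by $\ell(1+x)$ and integrate. ∎

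**Proof that (iii) implies (7).** We may assume $T<\infty$. The suprema over $[0,\infty]$ are increasing limits of those over finite intervals, and $k(1/T)\ge k(0)$. At $t=0$ both differences vanish.

For $0<t\le T$, take $\ell=\max(1/t,g)$. Proposition 3(a) and (6) give

$$u(\ell)\ge\frac{k(1/t)}4\ge\frac{k(1/T)}4\to\infty,\qquad \frac P{u(\ell)}\le4\big(1+V_\rho(t)\big). \tag{11}$$

So Proposition 2 applies with $\gamma_0=\max(1/T,g)$.

Along those $P$ for which $g>1/T$, we have $k(0)\ge k(g)/4\to\infty$. By Proposition 3(b) and (c), both measures then vanish on $(0,ag)$ for a fixed $a>0$, with probability tending to one. Thus Lemma 4 applies to all $t\le T$ at once.

Now use $m_\rho\le P/u$ and $\ell m_\mu(\ell),\ \ell m_\rho(\ell)\le\operatorname{tr}\Sigma$. This yields

$$|V_\mu(t)-V_\rho(t)|\le(2\varepsilon+o(1))\frac P{u(\ell)},\qquad |B_\mu(t)-B_\rho(t)|\le(2\varepsilon+o(1))\operatorname{tr}\Sigma,$$

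where $o(1)$ tends to zero in probability and does not depend on $t$. Apply (11) and let $\varepsilon\to0$. ∎

## 6. Breakdown of the prediction

When $k$ stays bounded, individual eigenvalues become visible in the learning curve. We show that the predicted spectrum cannot become discrete in the same limit.

**Proof that (i) implies (iii).** Suppose that (i) holds and that $k(1/T)$ is bounded along a subsequence. We pass to further subsequences freely.

For each $\delta>0$ there is a constant $u_\delta$ such that, for every model obeying (1),

$$u(\gamma)\ge u_\delta\quad\Longrightarrow\quad\Pr\big(n\le2u,\ m_\mu\le2P/u\big)\ge1-\delta. \tag{12}$$

Otherwise a sequence of counterexamples would contradict Proposition 2.

*Choice of scale.* Fix $h\in\mathbb Z+\frac12$ larger than $1$, $2u_{1/4}$ and $\sup k(1/T)$. For large $P$ there is $\kappa_1>\kappa(1/T)$ with $\Psi'(\kappa_1)=h$. Dividing the variances by $\kappa_1$ and multiplying times by $\kappa_1$ preserves $V_\mu$ and $V_\rho$. Multiplying $\sigma^2$ by $\kappa_1$ then preserves both errors. We may therefore assume $\kappa_1=1$. By (3), $1/T\le\Psi(1)\le h$.

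At $\kappa=1$ we have $\Psi''(1)=2\sum_j\phi_j^2(1-\phi_j)\le2h$. The sum $\sum_j\phi_j^2=P-h$ is a half-integer, and each $\phi_j^2$ is within $4\phi_j^2(1-\phi_j)$ of an integer. Hence $\Psi''(1)\ge\frac14$. Since $\Psi''(\kappa)=2\sum_ja_j^2/(a_j+\kappa)^3$,

$$\frac1{4\kappa^3}\le\Psi''(\kappa)\le2h\qquad(\kappa\ge1).$$

Along a subsequence, $\Psi$ therefore converges on $[1,\infty)$ to a finite, increasing, strictly convex function. Its inverse $\kappa_\infty(\gamma)=\lim\kappa(\gamma)$ is **unbounded and not affine** on $[h,\infty)$.

*The empirical spectrum stays discrete.* At $\gamma=\Psi(2)\in[h,3h]$ we have $u\ge h/2$. By (12), $m_\mu(1)\le12P$ with probability at least $3/4$. By (4), the same bound holds for $m_\rho(1)$.

For an integer $L\ge h$, the number of eigenvalues of $K$ in $[0,L]$ is at most $2n(L)$, and $u(L)\le L$. Apply (12) with $\delta=2^{-L-2}$ at the point where $u=\max(L,u_\delta)$. If this value is at least $P$, use $n\le P$ instead. We find constants $C_L$ such that, with probability at least $1/2$,

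$$m_\mu(1)\le12P,\qquad \mu\text{ has at most }C_L\text{ atoms in }(0,L]\text{ for every integer }L\ge h. \tag{13}$$

On $[0,1/h]\subset[0,T]$, (6) gives $\bar E_g/\sigma_\epsilon^2=O(P)$. The terms $\sigma^2B/\sigma_\epsilon^2$ are bounded. So (i) implies that $\sup_{t\le1/h}|V_\mu-V_\rho|/P\to0$ in probability. We can thus select one realization for each $P$ such that this convergence and (13) both hold.

Along a subsequence, $d\mu/(P(1+\lambda))$ and $d\rho/(P(1+\lambda))$ converge weakly on $[0,\infty]$. Write the restrictions of the limits to $(0,\infty)$ as $d\mu_\infty/(1+\lambda)$ and $d\rho_\infty/(1+\lambda)$. By (13), $\mu_\infty$ has finite support in every bounded interval.

*The two limits agree.* For $t>0$, the limit of $V_\mu(t)/P$ is $V_{\mu_\infty}(t)$ plus a constant coming from the mass at infinity. The same holds for $\rho$. Hence $V'_{\mu_\infty}=V'_{\rho_\infty}$ on $(0,1/h)$, and on $(0,\infty)$ by analyticity.

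If $\mathcal L$ is the Laplace transform of either measure, then $V'(t)=2\mathcal L(t)-2\mathcal L(2t)$ and $\mathcal L(\infty)=0$. So $\mathcal L(t)=\frac12\sum_{i\ge0}V'(2^it)$, and it follows that $\rho_\infty=\mu_\infty$.

*Contradiction.* Equation (4) extends $\kappa(\gamma)$ analytically to $\mathbb C\setminus(-\infty,0]$. The extension is injective because $\Psi(\kappa(\gamma))=\gamma$. It converges locally uniformly to

$$\kappa_\infty(\gamma)=c'+c''\gamma+\int\frac\gamma{\lambda+\gamma}\,d\rho_\infty(\lambda),$$

where $c',c''$ are the limiting masses at $0$ and $\infty$. By Hurwitz's theorem this nonconstant limit is injective on the slit plane.

Since $\rho_\infty$ has finite support in bounded intervals, $\kappa_\infty$ is meromorphic on $\mathbb C$ and real on the real axis away from its poles. If it took a value at two points, the open mapping theorem would make it take a nonreal value at two nonreal points. So it is injective on $\mathbb C$, and is therefore a Möbius map. Being unbounded as $\gamma\to+\infty$, it is affine. This contradicts the choice of scale. ∎

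## 7. Discussion

The random matrix description of learning remains accurate well beyond fixed training times. Tails, conditioning and aspect ratio need no separate hypotheses beyond (1). The one obstruction is a predicted error of order $P\sigma_\epsilon^2$, at which point individual eigenvalues control the dynamics.

The result has limits. It concerns the error averaged over an isotropic teacher and the label noise, and measures accuracy relative to the total error, including the noise floor. It gives no rate of convergence. The proof also uses independence of the principal components of the input, so general linear mixtures of non-Gaussian variables are not covered. We leave open whether the same criterion holds for such mixtures, or for a fixed teacher.

## Appendix A. Quadratic forms with two moments

The following estimates use standard tools: truncation, symmetrization and characteristic functions. See Rudelson and Vershynin (2015) for related small ball bounds.

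**Lemma 5.** *Let $z\in\mathbb R^d$ have independent entries obeying (1), and let $M\succeq0$ be deterministic. There are constants $q>0$ and $0<c_0\le e^{-3}$, depending only on $\omega$, for which the following hold.*

*(a) For $L\ge1$, we have $z^TMz-\operatorname{tr}M=A+A'$, where*

$$\mathbb EA=0,\qquad\mathbb EA^2\le2L^2\operatorname{tr}M^2,\qquad|A'|\le\sum_\nu M_{\nu\nu}\big(z_\nu^21\{|z_\nu|>L\}+\omega(L)\big).$$

*(b) $\Pr(z^TMz\ge\frac12\operatorname{tr}M)\ge2q$.*

*(c) If $M\preceq I$, then $\Pr(z^TMz\le c_0\operatorname{tr}M)\le Ce^{-c\operatorname{tr}M}$.*

*(d) If $M\preceq I$ and all $M_{\nu\nu}\le r$, then for $s>0$,*

$$\mathbb Ee^{-sz^TMz/2}\le(1+s/2)^{-\operatorname{tr}M/2}+2d\,e^{-c/(sr)}.$$

*Proof.* (a) Let $A$ consist of the off-diagonal terms and the centered versions of $M_{\nu\nu}z_\nu^21\{|z_\nu|\le L\}$. These two parts are uncorrelated. Their variances are at most $2\sum_{\nu\ne\nu'}M_{\nu\nu'}^2$ and $L^2\sum_\nu M_{\nu\nu}^2$.

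(b) Normalize $\operatorname{tr}M=1$, put $Q=z^TMz$, and choose $L$ with $\omega(L)\le1/8$. By (a),

$$\tfrac12\le\mathbb E[Q;\,Q\ge\tfrac12]\le\sqrt{(1+2L^2)\Pr(Q\ge\tfrac12)}+\tfrac14 .$$

(c) Let $z'$ be an independent copy of $z$, and put $\xi=z-z'$. Then

$$\Pr(\|M^{1/2}z\|\le x)^2\le\Pr(\|M^{1/2}\xi\|\le2x).$$

By (1) there is $\beta\ge1$ with $\mathbb E[\xi_\nu^2;|\xi_\nu|>\beta]\le\frac12$. As $\mathbb E\xi_\nu^2=2$, each $\nu$ belongs to $J=\{\nu:1\le|\xi_\nu|\le\beta\}$ with probability at least $1/(2\beta^2)$. Chernoff's inequality gives

$$S^2:=\sum_{\nu\in J}M_{\nu\nu}\ge\frac{\operatorname{tr}M}{4\beta^2}$$

except with probability $e^{-c\operatorname{tr}M}$.

Condition on all $|\xi_\nu|$ and on the signs outside $J$. Then $f=\|M^{1/2}\xi\|$ is a convex $\beta$-Lipschitz function of independent signs, with $\mathbb Ef^2\ge S^2$. Talagrand's (1995) inequality states that $\Pr(|f-\operatorname{med}f|>x)\le4e^{-x^2/(16\beta^2)}$ for such a function. It follows that $\operatorname{med}f\ge S-C$ and $\Pr(f\le S/2)\le Ce^{-cS^2}$. This proves (c) with $c_0=1/(64\beta^2)$.

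(d) By (1), there is $x_0>0$ such that $|\mathbb Ee^{ixz_\nu}|\le e^{-x^2/4}$ for $|x|\le x_0$. For an independent $G\sim\mathcal N(0,sM)$,

$$\mathbb Ee^{-sz^TMz/2}=\mathbb Ee^{iG\cdot z}\le\mathbb Ee^{-\|G\|^2/4}+\Pr\big(\max_\nu|G_\nu|>x_0\big).$$

The first term equals $\det(I+sM/2)^{-1/2}$, which is at most $(1+s/2)^{-\operatorname{tr}M/2}$. A union bound handles the second. ∎

## Appendix B. Uniform control of the slow modes

Here we prove Proposition 2. Fix the sequence $u_0\to\infty$. A quantity is *negligible* if it decays faster than every power of $P$, uniformly over the profiles considered. We write $\eta(x)$ for any bound of the form $Ce^{-cx}$ plus a negligible quantity. Put $C_1=2/c_0\ge2e^3$.

The expression $(Q_j/u-1)D_j$ increases with $Q_j$ and is always at least $-D_j$. For $0<\varepsilon\le1$, it is at least $\varepsilon/2$ when $Q_j\ge(1+\varepsilon)u$. By (8), the event $n\ge(1+\varepsilon)u$ therefore implies

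$$\frac\varepsilon2\le\sum_j\frac{p_j}k\Big[(C_1+1)\,1\{Q_j<(1+\varepsilon)u\}+D_j\,1\{D_j>C_1\}\Big]. \tag{14}$$

The weights $p_j/k$ sum to at most one.

### B.1 Bounds up to constant factors

**Lemma 6.** *For every profile with $u\ge u_0$:*

*(a) There is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le\eta(u)$ and $\mathbb E[D_j;\,D_j>C_1,\ \mathcal G]\le\eta(u)$ for all $j$.*

*(b) $\Pr(n>C_1u)\le\eta(u)$.*

*There is also a constant $C_2\ge1$ such that, for every profile, every $\nu$ and every $v\ge\max(u,u_0)$:*

*(c) $\Pr(R_{\nu\nu}>C_2v/P)\le\eta(v)$.*

*Proof.* We prove two implications, apply them for large $u$, and use the result to reach small $u$. Passing between scales by monotonicity is a standard device in proofs of local laws.

**Step 1: (a) implies (b) for the same profile.** If $n>C_1u$ and $Q_j<2u$, then $n_j>C_1u$ and $Q_j<c_0n_j$. By Lemma 5(c), this has probability at most $Ce^{-cu}$. Apply Markov's inequality to (14) with $\varepsilon=1$, on the event $\mathcal G\cap\{n>C_1u\}$.

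**Step 2: (b) for profiles with $u=2v$ implies (c) at $v$.** Taking $C_2\ge4C_1$, we may assume $v\le P/(4C_1)$. Consider the smaller profile $b_j'=b_j/(1+\theta b_j)$, and use primes for its quantities. As $\theta$ increases from $0$ to $\infty$, the value $u'$ increases continuously from $u$ to $P$. Choose $\theta$ with $u'=2v$. Since $1/\phi(b_j'u')=1/\phi(b_ju')+\theta/u'$ when $b_j>0$,

$$v\le u'-u\le\sum_j\big[\phi(b_ju')-\phi(b_j'u')\big]\le\frac\theta{u'}\sum_j\phi(b_j'u')\le\frac{\theta P}{2v}.$$

Thus $\theta\ge2v^2/P$.

Let $\Lambda=\operatorname{diag}(b'_j)^{1/2}$ and $H=\Lambda(I+\Lambda ZZ^T\Lambda)^{-1}\Lambda$. Define $H_\nu$ in the same way with column $\zeta_\nu$ of $Z$ removed. Then

$$0\preceq\theta H_\nu\preceq I,\qquad0\le\theta\operatorname{tr}(H_\nu-H)\le1,\qquad R'_{\nu\nu}=\frac1{1+\zeta_\nu^TH_\nu\zeta_\nu}.$$

On the event $n'\le2C_1v$, the inequality between harmonic and arithmetic means gives

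$$\frac1P\sum_\nu\theta\,\zeta_\nu^TH_\nu\zeta_\nu\ge\theta\Big(\frac P{n'}-1\Big)\ge A:=\frac{\theta P}{4C_1v}\ge\frac v{2C_1}.$$

Let $F(x)=\Pr(\theta\operatorname{tr}H\le x)$. Take expectations on $\{\theta\operatorname{tr}H\le x,\ n'\le2C_1v\}$, as in the proof of (9). Using (b), we get

$$F(x)\le\eta(v)+\frac{x+1}AF(x+1).$$

Iterating $\lfloor A/4\rfloor$ times gives $F(A/2)\le4\eta(v)+(3/4)^{\lfloor A/4\rfloor}$. By Lemma 5(c), we then have $\theta\zeta_\nu^TH_\nu\zeta_\nu\ge c_0A/2$ except with probability $\eta(v)$. In that case

$$R_{\nu\nu}\le R'_{\nu\nu}\le\frac{8C_1}{c_0}\cdot\frac vP .$$

**Step 3: (a) holds when $u\ge P^{1/8}$.** Call row $j$ *strong* if $b_ju\ge1$. There are at most $2P$ strong rows, since $\sum_j\phi_j\le P$. The other rows have $D_j\le2$, and every row has $D_j\le\max(1,u/Q_j)$.

Let $\mathcal G$ be the event that $n\ge u/2$ and $Q_j\ge c_0n_j$ for all strong rows. By (9) and Lemma 5(c), its complement has negligible probability. On $\mathcal G$, all $D_j\le C_1$.

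**Step 4: (a) holds when $u_0\le u<P^{1/8}$.** Setting $b_j=0$ increases $u$ by at most one. By Steps 1–3, we may apply (c) to that profile with $v=P^{1/4}$. So all diagonal entries of $R_j$ are at most $P^{-1/2}$, except with negligible probability. Lemma 5(d) and Markov's inequality now give, for $0<s\le P^{1/4}$,

$$\Pr\big(Q_j\le u/s,\ n_j\ge u/2\big)\le(2e^2/s)^{u/4}+2Pe^{u/2-cP^{1/4}}+\text{negligible}. \tag{15}$$

The middle term is also negligible.

Let $\mathcal G$ be the event that $n\ge u/2$ and $Q_j>uP^{-1/4}$ for all strong rows. Because $u\ge u_0\to\infty$, the right side of (15) is negligible at $s=P^{1/4}$. With (9), this gives $\Pr(\mathcal G^c)\le\eta(u)$. Integrating the tail bound (15) from $s=C_1\ge2e^3$ to $P^{1/4}$ gives the expectation bound in (a).

Steps 1 and 2 now yield (b) and (c) in full. ∎

### B.2 The sharp bound at one scale

Fix $\varepsilon\in(0,\frac12)$ and a profile with $u\ge u_0$. Integrating Lemma 6(c) for $R_j$ over $v\ge2u$ gives

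$$\sum_\nu\mathbb E\big((R_j)_{\nu\nu}-2C_2u/P\big)_+\le C. \tag{16}$$

Only $v\le P$ contributes, because the entries are at most one. Define

$$Y_j=\frac{2C_2}P\sum_\nu\big(z_{j\nu}^21\{|z_{j\nu}|>L\}+\omega(L)\big),$$

where the constant $L$ is so large that $\mathbb EY_j\le\varepsilon^2/(16(C_1+1))$. The variables $Y_j$ are independent of one another and do not depend on the profile.

Apply Lemma 5(a) with $M=R_j$. Using (16), $\operatorname{tr}R_j^2\le n_j$ and $|n_j-n|\le1$, we obtain nonnegative variables $W_j$ with

$$|Q_j-n|\le uY_j+W_j,\qquad\mathbb E[W_j;\,n\le C_1u]\le C_\varepsilon\sqrt u. \tag{17}$$

For the expectation we enlarged the event to $\{n_j\le C_1u+1\}$, which is independent of $z_j$.

Consider the event $\mathcal G\cap\{(1+2\varepsilon)u\le n\le C_1u\}$. On it, $Q_j<(1+\varepsilon)u$ forces $Y_j>\varepsilon/2$ or $W_j>\varepsilon u/2$. The first possibility contributes at most

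$$(C_1+1)\sum_j\frac{p_j}k1\{Y_j>\varepsilon/2\}$$

to (14). This sum has mean at most $\varepsilon/8$ and, by independence, variance at most $C/k\le C/u$. The remaining contributions have expectation at most $C_\varepsilon u^{-1/2}$ on this event, by (17) and Lemma 6(a). Chebyshev's and Markov's inequalities, together with Lemma 6(b) and (9), give

$$\Pr\big(|n/u-1|>2\varepsilon\big)\le C_\varepsilon u^{-1/2} \tag{18}$$

for all large $P$.

### B.3 All scales at once

Choose $\gamma_0<\gamma_1<\dots<\gamma_I=\infty$ so that $u_i=u(\gamma_i)$ satisfies $u_{i+1}=\min((1+\varepsilon)u_i,P)$. The last point is the zero profile. Both $\sum_iu_i^{-1/2}$ and $\sum_i\eta(u_i)$ tend to zero.

Let $\mathcal G^*$ be the event that, at every grid point, $\mathcal G$ holds and $|n/u-1|\le2\varepsilon$. By (18), its probability tends to one. Since $n$ and $u$ both increase with $\gamma$, on $\mathcal G^*$ we have $\sup_{\gamma\ge\gamma_0}|n/u-1|\le4\varepsilon$. This proves the first claim of Proposition 2.

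Let $\Delta_j$ be the maximum of $|Q_j/u-1|$ over the grid. By (17),

$$\mathbb E[\Delta_j;\,\mathcal G^*]\le3\varepsilon+o(1),$$

uniformly in $j$. The variable $Y_j$ is counted only once here, since it is the same at every scale.

Now $Q_j$ increases with $\gamma$, while $b_j$ decreases, and $D_j-1=\phi_jD_j(1-Q_j/u)$. For $\gamma\in[\gamma_i,\gamma_{i+1}]$, these facts give

$$1-D_j(\gamma)\le\varepsilon+2\Delta_j,\qquad D_j(\gamma)\le(1+\varepsilon)\max\big(1,D_j(\gamma_i)\big),$$

$$D_j(\gamma_i)-1\le C_1\Delta_j+D_j(\gamma_i)\,1\{D_j(\gamma_i)>C_1\}.$$

By Lemma 6(a), the variables $e_j=\sup_{\gamma\ge\gamma_0}|D_j-1|$ therefore satisfy $\mathbb E[e_j;\,\mathcal G^*]\le C\varepsilon+o(1)$, uniformly in $j$.

Finally, let $\phi_j^0$ be the value of $\phi_j$ at $\gamma=0$. Then $\phi_j\le\phi_j^0$ and $\sum_j\phi_j^0\le P$. Also $\gamma\phi_j/u=\kappa\phi_j\le a_j$. The second identity in (8) gives, for all $\gamma\ge\gamma_0$,

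$$\frac uP|m_\mu-m_\rho|\le\sum_j\frac{\phi_j^0}P\,e_j,\qquad\frac\gamma{\operatorname{tr}\Sigma}|m_\mu-m_\rho|\le\sum_j\frac{a_j}{\operatorname{tr}\Sigma}\,e_j.$$

In each sum the weights are deterministic, do not depend on $\gamma$, and total at most one. Apply Markov's inequality and let $\varepsilon\to0$. This completes the proof of Proposition 2. ∎
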